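\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\hW}{\widehat W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{SGD follows the population learning curve for exponentially long\\ with convex losses on general data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work shows that gradient methods run on data follow the gradient flow of the population risk, answering a question of Telgarsky (2022). There are two main results.
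(a) On every convex Lipschitz problem, with probability $1-\delta$, every iterate $t$ of stochastic gradient descent (SGD) with step size $\eta$ has test risk within $O(\sqrt{\eta\ln(1/\delta)}+\eta\ln(t/\delta))$ of the risk of the flow at the matching time. The constant depends only on the gradient bound and the initial excess risk, and both terms are tight. The comparison therefore lasts for $e^{\Theta(1/\eta)}$ steps, whereas in parameter space it can fail after $1/\eta^2$.
(b) The learning curve of the flow determines the statistical rate: among problems whose curve lies below a function $b$, the minimax excess risk with $n$ samples is $\Theta(\inf_s\{b(s)+s/n\})$, and SGD attains it.
Tracking is also proved for arbitrary step size schedules; for Markov data; for batch and multi-pass methods on linear predictors, up to the optimal time $n$; and for mirror descent on the squared loss, which covers diagonal linear networks far from initialization. It can fail when neither the loss nor the mirror map is quadratic.
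\end{abstract}

\section{Introduction}

This work compares a stochastic method with the path it would take given unlimited data:
\begin{align}
&\text{stochastic gradient descent (SGD),} & w_{i+1}&:=w_i-\eta_ig_i, \label{eq:sgd}\\
&\text{the population path,} & \dot W_s&\in-\partial\cR(W_s),\quad W_0:=w_0. \label{eq:flow}
\end{align}
Here $\cR$ is a convex population risk, $g_i$ is a stochastic subgradient, and iterate $t$ is matched with time $s_t:=\sum_{i<t}\eta_i$. There are no projections, and $\cR$ need not have a minimizer.

Telgarsky \cite{T22} observed in simulations that runs of SGD cluster around population gradient descent long before either converges. He asked for a concentration inequality along this path, and for a description of SGD stronger than comparison with a fixed reference solution.

The obstacle is the lack of curvature. Nothing stops SGD from diffusing along flat directions, so with a constant step size $\|w_t-W_{s_t}\|$ can be of order $\eta\sqrt t$. Multiplying this distance by a Lipschitz constant says nothing once $t\approx1/\eta^2$, which is exactly the standard tuning. Comparisons valid for longer times have relied on strong convexity \cite{FGLLL} or on quadratic objectives \cite{BP}. The contributions here are as follows.

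\begin{enumerate}[font=\bfseries,leftmargin=2em]
\item \textbf{Concentration along the path, without curvature.}
The test risk of every SGD iterate stays close to that of the population path for exponentially many steps. For logistic regression, so do its predicted probabilities. The bounds are two-sided, and contain no dimension, condition number, margin, or comparator norm.

\item \textbf{Rates adapted to the path.}
Any upper or lower bound on the population learning curve transfers to SGD. The resulting upper bounds imply the usual comparator bounds, can be quadratically smaller, and are minimax optimal for every shape of the curve.
\end{enumerate}

The results are organized as follows.

\begin{enumerate}[font=\bfseries,leftmargin=2em]
\item \textbf{Theorem \ref{thm:main}: SGD on IID data, at all times.}
Section \ref{sec:iid} gives the main bound, a matching lower bound, an example, and the proof scheme.

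\item \textbf{Theorems \ref{thm:sched}--\ref{thm:markov}: schedules, optimal rates, batch data, and Markov data.}
Section \ref{sec:general} proves the minimax formula. It also shows that $n$ examples, reused arbitrarily often, suffice to follow the path until time $s\approx n$. The batch guarantees in \cite{T22} are one-sided and stop at $s\approx\sqrt n$.

\item \textbf{Theorem \ref{thm:md}: mirror descent.}
Section \ref{sec:md} handles every strongly convex mirror map under the squared loss, applies the result to a nonconvex network, and gives a counterexample for general losses.
\end{enumerate}
Section \ref{sec:open} has further related work and open problems. The proofs are in the appendices.

\subsection{Notation}

\paragraph{Risks and gradients.}
Unless stated otherwise, $\|\cdot\|$ is Euclidean, and $\cR:\R^d\to\R$ is convex, bounded below, and $G$-Lipschitz. The excess risk is $\cE:=\cR-\inf\cR$. The point $w_0$ and the steps $\eta_i>0$ are deterministic. Each $g_i$ is $\cF_{i+1}$-measurable for a filtration $(\cF_i)$, and
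\begin{equation}\label{eq:oracle}
\bar g_i:=\E[g_i\mid\cF_i]\in\partial\cR(w_i),\qquad \|g_i\|\le G .
\end{equation}
The main example is \emph{linear prediction}: $\cR(w)=\E\,\ell(y,x^\top w)$, where $\|x\|\le1$ and $\ell\geq0$ is convex and $G$-Lipschitz in its second argument. Population gradient descent also satisfies \eqref{eq:oracle}, so comparisons with the flow yield comparisons with it. Throughout, $C,c>0$ are universal constants, $\delta\in(0,1)$, and $L:=\ln(2/\delta)$.

\paragraph{The population path.}
Let $\nabla\cR(w)$ denote the subgradient of least norm. By standard theory \cite[Chapter 3]{Brezis}, \eqref{eq:flow} has a unique Lipschitz solution. Its right derivative is $-\nabla\cR(W_s)$, and its speed is nonincreasing. The \emph{learning curve}
\[ r(s):=\cE(W_s) \]
satisfies $r'(s)=-\|\dot W_s\|^2$ almost everywhere, so it is nonincreasing and convex. For $a<b$ and any $u$,
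\begin{equation}\label{eq:facts}
\|W_b-W_a\|^2\le(b-a)\big(r(a)-r(b)\big),
\qquad
\cR(W_b)\le\cR(u)+\frac{\|u-W_a\|^2}{2(b-a)}.
\end{equation}
The first inequality is Cauchy--Schwarz. The second follows by integrating $\frac{d}{ds}\frac12\|W_s-u\|^2\le\cR(u)-\cR(W_s)$. Finally, $D_\cR(w,v):=\cR(w)-\cR(v)-\ip{\nabla\cR(v)}{w-v}$.

\section{IID data, an illustrative example, and proof scheme}\label{sec:iid}

\begin{theorem}\label{thm:main}
Suppose \eqref{eq:oracle} holds and $\eta_i=\eta$. With probability at least $1-\delta$, simultaneously for all $t\ge1$,
\[
\big|\cR(w_t)-\cR(W_{\eta t})\big|+D_\cR(w_t,W_{\eta t})
\le C\left(G\sqrt{\eta\,\cE(w_0)\ln\frac2\delta}+\eta G^2\ln\frac{2t}\delta\right).
\]
\end{theorem}

The step size is arbitrary and the iterates are not averaged. Time enters only through the second term, so the bound vanishes as $\eta\to0$ whenever $\ln t=o(1/\eta)$. Both terms are needed, even for estimating a median.

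\begin{proposition}\label{prop:tight}
Let $x=1$, $\ell(y,\hat y)=|y-\hat y|$, $\Pr[y=1]=3/4$, $\Pr[y=-1]=1/4$, and $w_0=0$. Then $G=1$ and $\cE(w_0)=1/2$, and the following hold for $\eta\le c$.
\begin{enumerate}[label=(\alph*)]
\item If $t=\lfloor1/\eta\rfloor$ and $e^{-c/\eta}\le\delta\le c$, then $|\cR(w_t)-\cR(W_{\eta t})|\ge c\sqrt{\eta\ln(1/\delta)}$ with probability at least $\delta$.
\item If $t\ge4/\eta$, then $\max_{i\le t}|\cR(w_i)-\cR(W_{\eta i})|\ge c\min\{1,\eta\ln t\}$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}

No analogue of Theorem \ref{thm:main} holds for $\|w_t-W_{\eta t}\|$. If instead $y$ is uniform on $\{\pm B\}$, then $W_s\equiv0$, while $w_t$ is a simple random walk until it reaches $\pm B$.

\subsection{Illustrative example: the logistic loss}

Let $\ell(y,\hat y)=\ln(1+e^{-y\hat y})$ with $y\in\{\pm1\}$, and let $w_0=0$. Then $G=1$ and $\cE(w_0)\le\ln2$. If $p_w(\cdot\mid x)$ is the label distribution predicted by $w$, then $D_\cR(w,v)=\E_x\mathrm{KL}(p_v(\cdot\mid x)\,\|\,p_w(\cdot\mid x))$. Hence, with probability at least $1-\delta$, for all $t$,
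\[
\E_x\,\mathrm{KL}\big(p_{W_{\eta t}}(\cdot\mid x)\,\big\|\,p_{w_t}(\cdot\mid x)\big)\le C\Big(\sqrt{\eta L}+\eta\ln\frac{2t}\delta\Big).
\]
This one bound covers every distribution on the unit ball, whether it is misspecified, separable, or separable with zero margin.

The simulations in \cite{T22} also show concentration of the parameters. This happens when the gradient variance \emph{along the population path} is small, as the following variant of the first proof step shows.

\begin{proposition}\label{prop:bern}
Let $g_i=\nabla f(w_i;z_{i+1})$ and $\cR=\E f(\cdot;z)$, where the $z_i$ are IID and each $f(\cdot;z)$ is convex and $\beta$-smooth, but not necessarily Lipschitz. Let $\eta_i=\eta\le1/\beta$, $v_0=w_0$, and $v_{i+1}=v_i-\eta\nabla\cR(v_i)$. Suppose $\zeta_i:=\nabla f(v_i;z_{i+1})-\nabla\cR(v_i)$ has $\|\zeta_i\|\le B$ for $i<t$, and put $V:=\sum_{i<t}\E\|\zeta_i\|^2$. With probability at least $1-\delta$,
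\[ \max_{i\le t}\|w_i-v_i\|\le5\eta\big(\sqrt{VL}+BL\big). \]
\end{proposition}

For logistic regression with margin $\gamma$, step $i$ advances $v_i$ along the separator by at least $\eta\gamma\,\E|\ell'|$, while $\E\|\zeta_i\|^2\le\E|\ell'|$. Thus $V\le\|v_t\|/(\eta\gamma)$. The deviation grows only like $\sqrt{\|v_t\|}$ as $\|v_t\|\to\infty$, even for $\eta=1$.

\subsection{Proof sketch: trading distance for time}

Take $G=1$ and $s=\eta t$, and suppress $\delta$.

\begin{enumerate}[font=\bfseries,leftmargin=2em]
\item \textbf{The distance grows diffusively.}
Monotonicity of $\partial\cR$ gives $\|w_i-W_{\eta i}\|^2\lesssim\eta s$ for $i\le t$. This is unbounded, but its ratio to the elapsed time is $O(\eta)$.

\item \textbf{Either trajectory can catch up with the other.}
By \eqref{eq:facts}, given extra time $\eps s$, the flow matches the risk of $w_t$ up to $\eta s/(\eps s)=\eta/\eps$. Conversely, SGD needs only its last $\eps t$ steps to match the risk that the flow had at time $(1-\eps)s$. This is proved with a Moreau envelope of $\cR$ whose parameter is the time remaining. The envelope has enough negative drift to absorb its own fluctuations, which is why $\ln t$ and $\ln(1/\delta)$ add rather than multiply.

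\item \textbf{A small change of time is cheap.}
Since $r$ is convex, changing $s$ by a factor $1\pm\eps$ changes $r(s)$ by at most $\eps r(0)$. Balancing this against $\eta/\eps$ gives $\sqrt{\eta\,r(0)}$.
\end{enumerate}

\section{General step sizes, optimal rates, and dependent data}\label{sec:general}

Stopping after the second step gives a bound that remains informative when the excess risk is far below $\sqrt\eta$. In this section fix $t\geq 1$ and $\eps\in(0,1]$, and write
\[
s:=s_t,\qquad \eta:=\max_{i<t}\eta_i,\qquad \Lambda:=\sum_{i<t}\frac{\eta_i^2}{s_t-s_i}.
\]
Constant steps have $\Lambda\le\eta(1+\ln t)$. Linearly decaying steps $\eta_i\propto t-i$ have $\Lambda\le2\eta$, since each summand is at most $2\eta/t$.

\begin{theorem}\label{thm:sched}
Suppose \eqref{eq:oracle} holds. With probability at least $1-\delta$,
\begin{equation}\label{eq:sandwich}
\cR(W_{(1+\eps)s})-\frac\nu\eps\;\le\;\cR(w_t)\;\le\;\cR(W_{(1-\eps)s})+\frac\nu\eps+N,
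\end{equation}
where $\nu=CG^2\eta L$ and $N=2G^2\Lambda$.
\end{theorem}

Thus, above the noise floor, all schedules trace the same curve when plotted against $\sum_i\eta_i$. For example, if $r(s)\sim As^{-a}$, then $\cE(w_t)\sim As_t^{-a}$ with the same constant $A$, for as long as this quantity dominates $\nu+N$.

\paragraph{Quadratically-bounded losses.}
Consider linear prediction with $|y|\le1$ and $|\ell'(y,\hat y)|\le C_1+C_2(|y|+|\hat y|)$, the setting of \cite{T22}. Put $B:=1+\max_{u\le2s}\|W_u\|$ and $G:=C_1+3C_2B$. Replace $\ell(y,\cdot)$ outside $[-2B,2B]$ by a nonnegative convex $G$-Lipschitz extension; this does not change the path up to time $2s$. If $\eta\le c/(\max\{C_1,C_2\}\sqrt{tL})$, then on the event used to prove Theorem \ref{thm:sched} the modified iterates stay within $B$ of the path, so they are the original iterates. Hence \eqref{eq:sandwich} holds with this $G$, for steps of the same order as in the general bounds of \cite{T22}.

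\subsection{The learning curve determines the optimal rate}

Given $b:[0,\infty)\to[0,\infty]$, not identically infinite, let $\mathcal P(b)$ be the class of problems $\cR=\E f(\cdot;z)$ with convex $1$-Lipschitz losses whose path from $w_0=0$ satisfies $r\le b$.

\begin{theorem}\label{thm:minimax}
Let $h_n:=\inf_{\sigma\ge0}\{b(\sigma)+\sigma/n\}$.
\begin{enumerate}[label=(\alph*)]
\item For every $\sigma>0$ and every problem in $\mathcal P(b)$, one pass of SGD over $n$ IID examples with $\eta_i=\frac{4\sigma(n-i)}{n(n+1)}$ gives $\cE(w_n)\le b(\sigma)+CL\sigma/n$ with probability at least $1-\delta$.
\item For every algorithm using $n$ IID examples, there is a one-dimensional linear prediction problem in $\mathcal P(b)$ on which its excess risk is at least $h_n/4$ with probability at least $1/5$.
\end{enumerate}
\end{theorem}

The choice $\sigma=0$ corresponds to returning $w_0$, so the minimax rate is $\Theta(h_n)$. By \eqref{eq:facts}, the choice $b=r$ gives $h_n\le\cE(u)+\|u\|\sqrt{2/n}$ for every $u$, which recovers the comparator bounds. Those bounds cannot beat $n^{-1/2}$ when $\cE(w_0)>0$. In contrast, $r(s)\le s^{-a}$ gives the rate $n^{-a/(1+a)}$ for every $a>0$, with no smoothness or growth assumption.

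\subsection{Batch and multi-pass methods}

Let $\hR$ be the empirical risk of $n$ IID examples. Suppose that \eqref{eq:oracle} holds for $\hR$ in place of $\cR$, with the sample included in $\cF_0$. This covers full-batch gradient descent and multi-pass minibatch SGD with replacement. The path $W$ is still that of the \emph{population} risk.

\begin{theorem}\label{thm:batch}
For linear prediction, these iterates satisfy \eqref{eq:sandwich} with probability at least $1-\delta$, where $\nu=CG^2L(\eta+s/n)$ and $N=2G^2\Lambda$.
\end{theorem}

By convexity of $r$, optimizing $\eps$ gives $|\cR(w_t)-\cR(W_s)|\le2\sqrt{\nu\,\cE(w_0)}+2\nu+N$. With small steps, a finite sample is therefore as good as unlimited data while $s\ll n$. This horizon is optimal: by Theorem \ref{thm:minimax}(b) with $b(s)=(1-s/n)_+$, no algorithm can always match the path at time $n$.

The theorem also limits separations between SGD and batch gradient descent. On linear predictors with a common step size $\eta$ and $G,\cE(w_0)=O(1)$, their test risks agree to $\widetilde O(\sqrt\eta)$ throughout the first $n$ iterations. Some structure is needed for this, since batch gradient descent on general nonsmooth convex losses can overfit once $\eta\sqrt t\approx1$ \cite{AKL}.

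\subsection{Markov data}

Now drop \eqref{eq:oracle}. Let $g_i\in\partial f(w_i;z_{i+1})$, where each $f(\cdot;z)$ is convex and $G$-Lipschitz and $(z_i)$ is adapted. Let $\cR:=\E_{z\sim\pi}f(\cdot;z)$. The mixing condition below is the one used in \cite{T22}.

\begin{theorem}\label{thm:markov}
Let $\eta_i=\eta$ and $1\le\tau\le t$. Suppose that for every $i$, the law of $z_{i+\tau}$ given $\cF_i$ is within total variation $1/\sqrt t$ of $\pi$. Then \eqref{eq:sandwich} holds with probability at least $1-\delta$, where $\nu=CG^2\eta\tau\ln(2\tau/\delta)$ and $N=CG^2\eta\tau\ln t$.
\end{theorem}

\section{Final settings: mirror descent and diagonal networks}\label{sec:md}

In this section $\|\cdot\|$ is any norm, with dual $\|\cdot\|_*$, and $\psi^*:\R^d\to\R$ is convex with locally Lipschitz gradient. Mirror descent (MD) in dual form, and its population flow started at $Q_0=q_0$, are
\[
q_{i+1}=q_i-\eta g_i,\quad w_i=\nabla\psi^*(q_i);
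\qquad\qquad
\dot Q_s=-\nabla\cR(W_s),\quad W_s=\nabla\psi^*(Q_s).
\]

\subsection{The squared loss}

Mirror flows need not contract distances, so the first proof step is unavailable. For the squared loss there is a substitute: the \emph{time integral} of the prediction gap is stable. The result is deterministic, and so applies to any way of sampling data.

\begin{theorem}\label{thm:md}
Let $\cR(w)=\frac12\E(x^\top w-y)^2$ and $\|v\|_H^2:=\E(x^\top v)^2$. Let $(q_u)_{u\in[0,s]}$ be any bounded measurable curve starting at $q_0$, and set $w_u=\nabla\psi^*(q_u)$. Suppose that, for some $\mu>0$ and all $u\le s$,
\[
\Big\|q_u-q_0+\int_0^u\nabla\cR(w_v)\,dv\Big\|_*\le\rho,
\qquad
\ip{w_u-W_u}{q_u-Q_u}\ge\mu\|w_u-W_u\|^2 .
\]
Then $\frac1s\int_0^s\|w_u-W_u\|^2du\le\rho^2/\mu^2$. Moreover, for $0\le a<b\le s$, the averages $\bar w,\bar W$ of the two curves over $[a,b]$ satisfy
\[
\|\bar w-\bar W\|_H\le\frac{2\rho\sqrt{s/\mu}}{b-a},
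\qquad
\cR(W_b)\le\cR(\bar W)\le\cR(W_a).
\]
\end{theorem}

The second hypothesis is automatic when $\psi^*$ is the conjugate of a $\mu$-strongly convex mirror map. For MD, interpolated to be piecewise constant, $\rho$ is the accumulated gradient noise plus the length of one step.

As an example, take exponentiated gradient on the simplex with $\|x\|_\infty,|y|\le1$. Here $\mu=1$ for the $\ell_1$ norm, and Azuma's inequality gives $\rho\le C\eta\sqrt{t\ln(2d/\delta)}$ with probability at least $1-\delta$. The averages over the last $\eps$ fraction of the run then satisfy
\[ \|\bar w-\bar W\|_H^2\le C\eta\ln(2d/\delta)/\eps^2, \]
however large $t$ is.

\subsection{Illustrative example: a network far from its linearization}

A \emph{diagonal linear network} predicts with $w=\frac14(\theta_+^2-\theta_-^2)$, where squares are coordinatewise. It is trained by gradient flow on $\theta=(\theta_+,\theta_-)\in\R^{2d}$, with every coordinate initialized at $\sigma$. The objective is nonconvex. For small $\sigma$ the loss has plateaus of length about $\ln(1/\sigma)$, separated by sharp drops \cite{PF}. Let $\hW_s$ and $W_s$ be the predictors trained on the empirical and population squared losses.

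\begin{corollary}\label{cor:diag}
Suppose $\|x\|_\infty,|y|\le1$ and $0<\sigma\le d^{-1/2}$. With probability at least $1-\delta$ over $n$ IID examples, for all $s>0$ and $\eps\in(0,1]$,
\[
\cR(W_{(1+\eps)s})-\frac{\nu_s}\eps\le\cR(\hW_s)\le\cR(W_{(1-\eps)s})+\frac{\nu_s}\eps,
\qquad
\nu_s:=C(1+s)^2\sqrt{\frac{\ln(2d/\delta)}n}.
\]
\end{corollary}

Up to times of order $\ln(1/\sigma)$, a sample of size polylogarithmic in $d$ and $1/\sigma$ thus reproduces every plateau and drop of constant size. A Gr\"onwall estimate over such times would lose a power of $1/\sigma$. Unlike recovery guarantees for these networks \cite{VKR}, no sparsity or restricted isometry is assumed.

\subsection{General losses}

When neither the loss nor the mirror map is quadratic, arbitrarily small steps can speed up learning by an arbitrary factor relative to the flow.

\begin{proposition}\label{prop:counter}
Let $\ell(y,\hat y)=(y-\hat y)_+$. For every $K\ge1$ there are a distribution with $x\in\R^2$, $\|x\|_2=1$, and a time $s$ with the following property. For all small enough $\eta$, there are a mirror map, $1$-strongly convex for $\|\cdot\|_2$, and an initialization with $\cR(w_0)\le3/2$, such that:
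\begin{enumerate}[label=(\alph*)]
\item the population flow has $\cR(W_u)\ge1.4$ for all $u\le Ks$;
\item with probability at least $1/6$, stochastic MD has $\cR(w_i)\le0.6$ whenever $s\le\eta i\le2s$.
\end{enumerate}
\end{proposition}

\section{Further related work and open problems}\label{sec:open}

\paragraph{Comparison with the flow.}
The classical ODE method compares trajectories over bounded time windows \cite{Benaim}. Distance bounds based on monotonicity go back to nonlinear semigroup theory \cite{Brezis,Kobayashi}, and appear in work on reproducibility \cite{Ahn}; the first proof step is of this known kind. The closest prior work is by Amir, Livni, and Srebro \cite{ALS}. They keep batch gradient descent near its population trajectory and apply uniform convergence on a ball around it, obtaining a comparator bound for the averaged iterate. Theorem \ref{thm:batch} borrows this localization. What is added here is two-sided control of the risk long after the distance has become large.

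\paragraph{Comparator and last-iterate bounds.}
Inequalities such as \eqref{eq:facts} are used in \cite{T22,PZTT} to compare iterates with regularized solutions. Lemma \ref{lem:descent} is a last-iterate inequality in the line of \cite{SZ,HLPR,ZG,LZ}, and the schedule functional $\Lambda$ appears in essentially this form in \cite{Defazio}. Moreau envelopes with a fixed parameter serve as potentials in \cite{DD}. Proposition \ref{prop:tight} shows that $\ln t$ is needed to control all iterates at once, and for general convex functions it is needed even at one time \cite{HLPR,ZG}. Can it be removed at a fixed time for all Lipschitz linear prediction problems?

\paragraph{Mirror flows.}
That MD on the squared loss is gradient descent on a dual problem is known from the linearized Bregman method \cite{Yin}. The mirror flow description of diagonal networks is from \cite{Woodworth}. The mirror map in Proposition \ref{prop:counter} is artificial; does tracking hold for the entropy map with the logistic loss?

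\paragraph{Deep networks.}
Nakkiran, Neyshabur, and Sedghi \cite{NNS} found empirically that test errors with finite and with unlimited data stay close until the finite sample has been fit. Theorem \ref{thm:batch} and Corollary \ref{cor:diag} prove statements of this kind for two model classes. The arguments here do not reach networks whose features rotate. Which of them have stable learning curves?

\appendix

\section{Technical preliminaries}

Two standard facts are used repeatedly. Hoeffding's lemma: if $X$ lies in an interval of length $l$, then $\E e^{X-\E X}\le e^{l^2/8}$. Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$. Below, $\Delta_i:=w_i-W_{s_i}$ and $\xi_i:=g_i-\bar g_i$, and $s,\eta,\Lambda$ are as in Section \ref{sec:general}.

\begin{lemma}\label{lem:dist}
Under \eqref{eq:oracle}, with probability at least $1-e^{-x}$,
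\[ \max_{i\le t}\|\Delta_i\|^2\le4G^2(3+x)\sum_{i<t}\eta_i^2. \]
\end{lemma}

\begin{proof}
Let $\gamma_i$ be the average of $\nabla\cR(W_u)$ over $u\in[s_i,s_{i+1}]$, so that $\Delta_{i+1}=\Delta_i-\eta_i(g_i-\gamma_i)$. For such $u$, monotonicity of $\partial\cR$ gives
\[
\ip{\bar g_i-\nabla\cR(W_u)}{\Delta_i}\ge\ip{\bar g_i-\nabla\cR(W_u)}{W_u-W_{s_i}}\ge-2G^2(u-s_i).
\]
Averaging over $u$ yields $\ip{\bar g_i-\gamma_i}{\Delta_i}\ge-G^2\eta_i$. Since $\|g_i-\gamma_i\|\le2G$,
\[
\|\Delta_{i+1}\|^2\le\|\Delta_i\|^2-2\eta_i\ip{\xi_i}{\Delta_i}+6G^2\eta_i^2 .
\]
Put $V_i:=G^2\sum_{j<i}\eta_j^2$ and $\theta_i:=1/(2V_t+2V_i)$. Then $\theta_i-\theta_{i+1}=2G^2\eta_i^2\theta_i\theta_{i+1}\ge2G^2\eta_i^2\theta_{i+1}^2$. By Hoeffding's lemma,
\begin{align*}
\ln\E\big[e^{\theta_{i+1}\|\Delta_{i+1}\|^2}\mid\cF_i\big]
&\le(\theta_{i+1}+2G^2\eta_i^2\theta_{i+1}^2)\|\Delta_i\|^2+6\theta_{i+1}G^2\eta_i^2\\
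&\le\theta_i\|\Delta_i\|^2+3G^2\eta_i^2/V_t.
\end{align*}
So $\exp(\theta_i\|\Delta_i\|^2-3V_i/V_t)$ is a supermartingale for $i\le t$. Apply Ville's inequality and use $\theta_i\ge1/(4V_t)$.
\end{proof}

\begin{lemma}\label{lem:descent}
Assume \eqref{eq:oracle} and fix $m\le t$. With probability at least $1-e^{-x}$, every $u$ satisfies
\[
\cR(w_t)\le\cR(u)+\frac{\|w_m-u\|^2}{2(s-s_m+\eta)}+G^2\big(2\Lambda+\eta(1+x)\big).
\]
\end{lemma}

\begin{proof}
Let $\lambda_i:=s-s_i+\eta$, and define
\[ M_i:=\min_p\Big\{\cR(p)+\frac{\|w_i-p\|^2}{2\lambda_i}\Big\}, \]
with minimizer $p_i$. Then $h_i:=(w_i-p_i)/\lambda_i\in\partial\cR(p_i)$, so $\|h_i\|\le G$, and $M_i=\cR(p_i)+\lambda_i\|h_i\|^2/2$. Use $p_i$ as a candidate in $M_{i+1}$. Since $w_{i+1}-p_i=\lambda_{i+1}h_i-\eta_i(g_i-h_i)$,
\begin{equation}\label{eq:step}
M_{i+1}-M_i\le-\frac{\eta_i}2\|h_i\|^2-\eta_i\ip{h_i}{g_i-h_i}+\frac{2G^2\eta_i^2}{\lambda_{i+1}}.
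\end{equation}
Monotonicity between $w_i$ and $p_i$ gives $\ip{h_i}{\bar g_i-h_i}\ge0$. Also $\lambda_{i+1}\ge s-s_i$. Therefore
\[
M_t\le M_m+2G^2\Lambda+\sum_{m\le i<t}X_i,
\qquad
X_i:=-\frac{\eta_i}2\|h_i\|^2-\eta_i\ip{h_i}{\xi_i}.
\]
With $\theta:=1/(\eta G^2)$, Hoeffding's lemma gives
\[ \ln\E[e^{\theta X_i}\mid\cF_i]\le\tfrac12(\theta^2\eta_i^2G^2-\theta\eta_i)\|h_i\|^2\le0. \]
Hence $\sum_iX_i\le\eta G^2x$ with probability at least $1-e^{-x}$. Finally, $\lambda_t=\eta$ and $\cR$ is $G$-Lipschitz, so $\cR(w_t)\le M_t+\eta G^2/2$.
\end{proof}

The next lemma is the deterministic exchange of distance for time.

\begin{lemma}\label{lem:trade}
Suppose $\max_{i\le t}\|\Delta_i\|\le\rho$. Given $\eps\in(0,1]$, let $m$ be the first index with $s_m\ge(1-\eps)s$, and let $\lambda\ge s-s_m+\eta$. Then
\[
\cR(w_t)\ge\cR(W_{(1+\eps)s})-\frac{\rho^2}{\eps s},
\qquad
\cR(W_s)+\frac{\|w_m-W_s\|^2}{2\lambda}\le\cR(W_{(1-\eps)s})+\frac{\rho^2}{\eps s}.
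\]
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:facts} with $u=w_t$, $a=s$, and $b=(1+\eps)s$. For the second, minimality of $m$ gives $\lambda\ge\eps s$. By \eqref{eq:facts},
\[
\frac{\|w_m-W_s\|^2}{2\lambda}\le\frac{\rho^2+\|W_s-W_{s_m}\|^2}\lambda\le\frac{\rho^2}{\eps s}+r(s_m)-r(s),
\]
and $r(s_m)\le r((1-\eps)s)$.
\end{proof}

\section{Analysis of gradient descent}

\subsection{IID data: Theorems \ref{thm:sched} and \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:sched}]
Apply Lemmas \ref{lem:dist} and \ref{lem:descent} with $x=L$, $u=W_s$, and $m$ as in Lemma \ref{lem:trade}. Since $\sum_i\eta_i^2\le\eta s$, Lemma \ref{lem:trade} applies with $\rho^2/s\le4G^2\eta(3+L)$, and \eqref{eq:sandwich} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
To keep $t$ out of the square root, the failure probability is divided among time scales according to how much the risk drops on each. For $k\ge0$ let
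\[
d_k:=r(2^{k-2}\eta)-r(2^k\eta),\qquad
\delta_k:=\frac\delta4\Big(\frac{d_k}{2r(0)}+2^{-k-1}\Big),\qquad
x_k:=\ln\frac1{\delta_k},
\]
with $0/0:=0$. Since $\sum_kd_k\le2r(0)$, it follows that $\sum_k\delta_k\le\delta/2$. Apply Lemma \ref{lem:dist} at each horizon $2^k$ with $x=x_k$. For $2^{k-1}<t\le2^k$ and $s=\eta t$, this gives
\[ \max_{i\le t}\|\Delta_i\|^2\le\nu_ks,\qquad \nu_k:=8G^2\eta(3+x_k). \]

For such $t$, choose the deterministic value $\eps:=\min\{1/2,\sqrt{\nu_k/d_k}\}$. Apply Lemma \ref{lem:descent} with the corresponding $m$ and with $x=\ln(4t^2/\delta)$. Over all $t$, these applications fail with total probability at most $\delta/2$.

Since $r$ is convex and $r(s/2)-r(s)\le d_k$,
\[ |r((1\pm\eps)s)-r(s)|\le2\eps d_k,\qquad \|\nabla\cR(W_s)\|^2\le2d_k/s. \]
Lemma \ref{lem:trade} and $\Lambda\le\eta(1+\ln t)$ now give
\begin{align*}
|\cR(w_t)-\cR(W_s)|&\le2\eps d_k+\frac{\nu_k}\eps+C\eta G^2\ln\frac{2t}\delta\\
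&\le3\sqrt{\nu_kd_k}+2\nu_k+C\eta G^2\ln\frac{2t}\delta .
\end{align*}
Moreover, $D_\cR(w_t,W_s)$ exceeds the left side by at most $\|\nabla\cR(W_s)\|\,\|\Delta_t\|\le\sqrt{2\nu_kd_k}$.

It remains to bound $\nu_k$ and $\nu_kd_k$. The second part of $\delta_k$ gives $x_k\le\ln(16t/\delta)$. The first part gives
\[
d_k(3+x_k)\le d_k\ln\frac{8e^3r(0)}{\delta d_k}\le r(0)\ln\frac{8e^3}\delta,
\]
because $d_k\le r(0)$ and $y\mapsto y\ln(A/y)$ increases on $(0,A/e]$.
\end{proof}

\subsection{Examples and lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
Here $\cR(w)\ge1-w/2$, with equality on $[-1,1]$, and $W_s=\min\{s/2,1\}$.

(a) For $i<t$, $|w_i|<1$. Hence $w_t=\eta\sum_{i\le t}y_i\in[-1,1]$, and
\[ \cR(w_t)-\cR(W_{\eta t})=-\frac\eta2\sum_{i\le t}\Big(y_i-\frac12\Big). \]
The claim is the standard lower bound on binomial tails.

(b) Let $k:=\lfloor(\ln t)/4\rfloor$, which is at least $2$ for small $\eta$. A block of $k$ labels consists entirely of $-1$ with probability $4^{-k}\ge t^{-1/2}$. With probability at least $1/2$, such a block occurs in the second half of the run, where $W=1$. The iterates never exceed $1+\eta$, so after this block $w_i\le\max\{1-(k-1)\eta,\,-1+\eta\}$. Thus $\cE(w_i)\ge\frac12\min\{(k-1)\eta,\,2-\eta\}$.
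\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bern}]
In this proof $\Delta_i:=w_i-v_i$. Let $a_i:=\nabla f(w_i;z_{i+1})-\nabla f(v_i;z_{i+1})$, so that $\Delta_{i+1}=\Delta_i-\eta(a_i+\zeta_i)$. Cocoercivity gives $\eta\|a_i\|^2\le\ip{a_i}{\Delta_i}$, and therefore
\[ \|\Delta_{i+1}\|^2\le\|\Delta_i\|^2-2\eta\ip{\zeta_i}{\Delta_i}+2\eta^2\|\zeta_i\|^2. \]
Let $A:=\eta(\sqrt{VL}+BL)$ and $\rho:=5A$. By Freedman's inequality, with probability at least $1-\delta/2$, all partial sums of $-\ip{\zeta_i}{\Delta_i}\mathbf 1[\|\Delta_i\|\le\rho]$ up to time $t$ are at most $\rho(\sqrt{2VL}+BL)$. By the Chernoff bound, $\sum_{i<t}\|\zeta_i\|^2\le2V+B^2L$ with probability at least $1-\delta/2$. On both events, a first index with $\|\Delta_k\|>\rho$ would satisfy $\|\Delta_k\|^2\le3\rho A+6A^2\le\rho^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(a) The schedule has $s_n=2\sigma$, $\eta\le4\sigma/n$, and $\Lambda\le2\eta$. Apply Theorem \ref{thm:sched} with $\eps=1/2$.

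(b) Assume $h_n>0$. Let $a:=1/(2\sqrt n)$ and $B:=h_n/(4a)$. Use the loss $|y-w|$ with $y\in\{-B,B\}$, under the two laws $P_\pm[y=B]=(1\pm a)/2$. On $[-B,B]$ the risks are $B\mp aw$. Both problems thus have
\[ r(s)=(aB-a^2s)_+=\tfrac14(h_n-s/n)_+\le b(s), \]
and belong to $\mathcal P(b)$.

Every $w$ has $\cE_+(w)+\cE_-(w)\ge2aB$, so no output has excess risk below $h_n/4$ on both problems. Also
\[ n\,\mathrm{KL}(P_+\|P_-)=na\ln\frac{1+a}{1-a}\le\frac{2na^2}{1-a^2}\le\frac23. \]
By Pinsker's inequality, the laws of the two samples are within total variation $1/\sqrt3$. Under one of them, the algorithm therefore has excess risk at least $h_n/4$ with probability at least $(1-1/\sqrt3)/2>1/5$.
\end{proof}

\subsection{Batch data: Theorem \ref{thm:batch}}

\begin{proof}
Let $x:=\ln(4/\delta)$ and $\zeta:=G(2+\sqrt{2x})/\sqrt n$. For a deterministic center $v$ and radius $\rho$, define
\[
Z(v,\rho):=\sup_{\|w-v\|\le\rho}\big[(\cR-\hR)(w)-(\cR-\hR)(v)\big]\ge0 .
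\]
Symmetrization and the contraction inequality give $\E Z(v,\rho)\le2G\rho/\sqrt n$. Changing one example changes $Z(v,\rho)$ by at most $2G\rho/n$. By McDiarmid's inequality, $Z(v,\rho)\le\rho\zeta$ with probability at least $1-e^{-x}$. The same reasoning applies to $\frac1s\int_0^sZ(W_u,\rho)\,du$.

Use the latter bound with radius $\rho_1:=3s\zeta$, and let $\hW$ be the gradient flow of $\hR$ from $w_0$. While $\|\hW_u-W_u\|\le\rho_1$, convexity gives, for almost every $u$,
\[
\frac d{du}\frac12\|\hW_u-W_u\|^2\le\hR(W_u)-\hR(\hW_u)+\cR(\hW_u)-\cR(W_u)\le Z(W_u,\rho_1).
\]
Up to the earlier of $s$ and the first exit, it follows that $\|\hW_u-W_u\|^2\le2s\rho_1\zeta<\rho_1^2$. So there is no exit by time $s$.

Now apply Lemmas \ref{lem:dist} and \ref{lem:descent} to $\hR$, conditionally on the sample. The first gives
\[ \max_{i\le t}\|w_i-W_{s_i}\|\le\rho:=\rho_1+2G\sqrt{(3+x)\eta s}. \]
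The second, with $u=W_s$ and on the further event $Z(W_s,\rho)\le\rho\zeta$, gives
\[
\cR(w_t)\le\cR(W_s)+\frac{\|w_m-W_s\|^2}{2(s-s_m+\eta)}+G^2\big(2\Lambda+\eta(1+x)\big)+\rho\zeta .
\]
The four events hold together with probability at least $1-\delta$. Since $\rho\zeta\le\rho^2/s\le CG^2L(\eta+s/n)$, Lemma \ref{lem:trade} completes the proof.
\end{proof}

\subsection{Markov data: Theorem \ref{thm:markov}}

Let $\phi(w,u;z):=\cR(w)-\cR(u)-f(w;z)+f(u;z)$. The following substitute for Hoeffding's lemma uses the interleaving argument of \cite{Duchi}.

\begin{lemma}\label{lem:mix}
In the setting of Theorem \ref{thm:markov}, let $(u_i)_{m\le i\le t}$ be adapted, with $\|u_{i+1}-u_i\|\le2\eta G$. Put $D_i:=\|w_i-u_i\|$ and $Y_i:=\phi(w_i,u_i;z_{i+1})$. Fix weights $a_i\ge0$ and $\kappa>0$. With probability at least $1-\tau e^{-x}$, for all $k\le t$, with sums over $m\le i<k$,
\[
\sum a_iY_i\le\kappa\sum a_i^2D_i^2+CG^2\Big(\eta\tau\sum a_i+\kappa\eta^2\tau^2\sum a_i^2+\frac{\tau(1+x)}\kappa\Big).
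\]
\end{lemma}

\begin{proof}
Each of the first $\tau-1$ terms satisfies $a_iY_i\le2Ga_iD_i\le\kappa a_i^2D_i^2+G^2/\kappa$.

For the others, write $j=i-\tau+1$ and $Y_i':=\phi(w_j,u_j;z_{j+\tau})$. Since $\phi$ is $2G$-Lipschitz in each of $w$ and $u$, it follows that $Y_i\le Y_i'+6G^2\eta\tau$. Given $\cF_j$, the function $\phi(w_j,u_j;\cdot)$ has mean zero under $\pi$ and takes values in an interval of length $2GD_j$. The mixing condition thus gives
\[
a_i\E[Y_i'\mid\cF_j]\le\frac{2Ga_iD_j}{\sqrt t}\le\frac\kappa4a_i^2D_j^2+\frac{4G^2}{\kappa t}.
\]
Along each residue class modulo $\tau$, the variables $a_i(Y_i'-\E[Y_i'\mid\cF_j])$ are martingale differences. Apply Hoeffding's lemma with multiplier $\kappa/(2G^2)$, and then Ville's inequality. With probability at least $1-e^{-x}$, every partial sum in the class is at most $\frac\kappa4\sum a_i^2D_j^2+2G^2x/\kappa$. Add the $\tau$ classes and use $D_j^2\le2D_i^2+18\eta^2G^2\tau^2$.
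\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
Let $x:=\ln(2\tau/\delta)$. The proof repeats Lemmas \ref{lem:dist} and \ref{lem:descent}.

For the distance, take $u_i=W_{s_i}$ and let $\gamma_i$ be as in Lemma \ref{lem:dist}. Convexity gives
\[
\ip{g_i}{\Delta_i}\ge\cR(w_i)-\cR(u_i)-Y_i,
\qquad
\ip{\gamma_i}{\Delta_i}\le\cR(w_i)-\cR(u_i)+2G^2\eta .
\]
Hence $\|\Delta_{i+1}\|^2\le\|\Delta_i\|^2+2\eta Y_i+8G^2\eta^2$. Lemma \ref{lem:mix} with $m=0$, $a_i=1$, and $\kappa=1/(4\eta t)$ yields
\[ \max_{k\le t}\|\Delta_k\|^2\le\tfrac12\max_{k\le t}\|\Delta_k\|^2+CG^2\eta^2\tau t(1+x). \]
So $\max_k\|\Delta_k\|^2\le CG^2\eta\tau(1+x)s$.

For the descent, take $m$ as in Lemma \ref{lem:trade}. Define $M_i,p_i,h_i$ as in Lemma \ref{lem:descent}, but with $\lambda_i:=\eta(t-i+\tau)$; then \eqref{eq:step} still holds. Take $u_i=p_i$. The points $p_i$ and $p_{i+1}$ are the images of $w_i-\eta h_i$ and $w_i-\eta g_i$ under the proximal map with parameter $\lambda_{i+1}$. That map is nonexpansive, so $\|p_{i+1}-p_i\|\le2\eta G$. Moreover,
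\[ \lambda_i\ip{h_i}{g_i}\ge\cR(w_i)-\cR(p_i)-Y_i\ge\lambda_i\|h_i\|^2-Y_i. \]
With $a_i:=\eta/\lambda_i$, inequality \eqref{eq:step} becomes
\[ M_{i+1}-M_i\le-\frac\eta2\|h_i\|^2+a_iY_i+\frac{2G^2\eta^2}{\lambda_{i+1}}. \]
Apply Lemma \ref{lem:mix} with $\kappa=1/(2\eta)$, for which $\kappa a_i^2D_i^2=\frac\eta2\|h_i\|^2$ cancels the first term. Since $\sum a_i\le1+\ln t$ and $\sum a_i^2\le1/\tau$,
\[ \cR(w_t)\le M_t+\eta\tau G^2/2\le M_m+CG^2\eta\tau(1+x+\ln t). \]
Lemma \ref{lem:trade} with $\lambda=\lambda_m$ completes the proof.
\end{proof}

\section{Analysis of mirror descent}

\begin{proof}[Proof of Theorem \ref{thm:md}]
Let $H:=\E xx^\top$ and let $w^\star$ minimize $\cR$. Then $\nabla\cR(w)=H(w-w^\star)$ and $\cE(w)=\frac12\|w-w^\star\|_H^2$.

Let $e_u$ be the vector in the first hypothesis, and let $J_u:=\int_0^u(w_v-W_v)\,dv$. Then $q_u-Q_u=e_u-HJ_u$. For almost every $u$,
\begin{align*}
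\frac d{du}\|J_u\|_H^2
&=2\ip{w_u-W_u}{e_u-(q_u-Q_u)}\\
&\le2\rho\|w_u-W_u\|-2\mu\|w_u-W_u\|^2
\le\frac{\rho^2}\mu-\mu\|w_u-W_u\|^2 .
\end{align*}
Integrating gives the first claim, and also $\|J_u\|_H\le\rho\sqrt{s/\mu}$. The second claim follows from $\bar w-\bar W=(J_b-J_a)/(b-a)$.

For the last claim, which uses neither hypothesis, put $X:=H^{1/2}$ and
\[
\Phi(\alpha):=\psi^*(q_0+X\alpha)-\ip{Xw^\star}\alpha,
\qquad
A_u:=-\int_0^uX(W_v-w^\star)\,dv .
\]
Then $Q_u=q_0+XA_u$, so $A$ is the Euclidean gradient flow of the convex function $\Phi$. Its squared speed $2\cE(W_u)$ is therefore nonincreasing, and Jensen's inequality gives $\cR(\bar W)\le\cR(W_a)$. By convexity of $\Phi$,
\[
\frac d{du}\Big[(u-a)\big(\Phi(A_u)-\Phi(A_b)\big)+\tfrac12\|A_u-A_b\|_2^2\Big]\le-2(u-a)\,\cE(W_u).
\]
Integrating over $[a,b]$ gives $(b-a)^2\cE(W_b)\le\frac12\|A_a-A_b\|_2^2=(b-a)^2\cE(\bar W)$.
\end{proof}

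\begin{proof}[Proof of Corollary \ref{cor:diag}]
For either risk, let $q$ be minus the time integral of its gradient with respect to $w$. The flow on $\theta$ has $\theta_\pm=\sigma e^{\pm q/2}$. Thus $w=\nabla\psi^*(q)$ with $\psi^*(q):=\frac{\sigma^2}2\sum_j\cosh q_j$, and both trajectories are mirror flows.

The initial loss is at most $1/2$, so Cauchy--Schwarz gives $\|\theta_u-\theta_0\|_2^2\le u/2$. Since $\|\theta_0\|_2^2\le2$, both flows satisfy
\[ \|w_u\|_1\le\psi^*(q_u)=\|\theta_u\|_2^2/4\le1+u. \]
Each coordinate slope $(w_j-W_j)/(q_j-Q_j)$ is at most $\frac{\sigma^2}2(\cosh q_j+\cosh Q_j)$. Another application of Cauchy--Schwarz gives
\[ \|w-W\|_1^2\le\big(\psi^*(q)+\psi^*(Q)\big)\ip{w-W}{q-Q}. \]
So the second hypothesis of Theorem \ref{thm:md} holds on $[0,2s]$ for the $\ell_1$ norm, with $\mu=1/(2+4s)$.

By Hoeffding's inequality, with probability at least $1-\delta$, all empirical second moments of $(x,y)$ are within $\zeta:=C\sqrt{\ln(2d/\delta)/n}$ of their means. Then, for all $w$,
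\[
\|\nabla\hR(w)-\nabla\cR(w)\|_\infty\le\zeta(1+\|w\|_1),
\qquad
|\hR(w)-\cR(w)|\le\zeta(1+\|w\|_1)^2 .
\]
The first hypothesis thus holds with $\rho=4\zeta s(1+s)$. On any window of length $\eps s$ in $[0,2s]$, the averages $\bar w$ of $\hW$ and $\bar W$ of $W$ satisfy
\[ \|\bar w-\bar W\|_H\le\omega:=C\zeta(1+s)^2/\eps. \]
Enlarge $C$ so that also $|\hR-\cR|\le\omega$ on the $\ell_1$ ball of radius $1+2s$.

If $\omega>1$, the claim is trivial, because $\hR(\hW_u)$ and $\cR(W_u)$ lie in $[0,1/2]$. Otherwise $|\cR(\bar w)-\cR(\bar W)|\le2\omega$, because $\|\bar W-w^\star\|_H\le1$. Apply the last claim of Theorem \ref{thm:md} to both flows. The window $[(1-\eps)s,s]$ gives
\[ \hR(\hW_s)\le\hR(\bar w)\le\cR(\bar W)+3\omega\le\cR(W_{(1-\eps)s})+3\omega, \]
and the window $[s,(1+\eps)s]$ gives
\[ \hR(\hW_s)\ge\hR(\bar w)\ge\cR(\bar W)-3\omega\ge\cR(W_{(1+\eps)s})-3\omega. \]
Replacing $\hR(\hW_s)$ by $\cR(\hW_s)$ costs one more $\omega$.
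\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Write $q=(a,b)$ and $w=(w^{(1)},w^{(2)})$. The coordinate $b$ is a timer, and noise in $a$ makes it run faster.

Let $p:=1/(100K)$, $T:=p^{-2}$, and $s:=52T$. The examples $(x,y)$ are
\[ (e_1,1),\qquad(-e_1,1),\qquad(e_2,0),\qquad(e_2,1/p), \]
with probabilities $\frac14,\ \frac14,\ \frac12-p,\ p$. When $|w^{(1)}|<1$,
\[ \cR(w)=\tfrac12+(\tfrac12-p)(-w^{(2)})_++(1-pw^{(2)})_+ . \]
Let $\kappa:=\eta/(2T)$, $q_0:=(0,1)$, and
\[ \psi^*(a,b):=\tfrac14(a+\kappa b)^2+\tfrac14(b-T)_+^2 . \]
For small $\eta$ this function is convex and $1$-smooth, so its conjugate is $1$-strongly convex. It gives
\[ w^{(1)}=\tfrac12(a+\kappa b),\qquad w^{(2)}=\kappa w^{(1)}+\tfrac12(b-T)_+ . \]
Below, $o(1)$ refers to $\eta\to0$.

(a) For $u\le Ks$, the population flow is $a=0$ and $b=1+pu<T$. Indeed, along this curve both coordinates of $w$ are positive and $o(1)$, so $\nabla\cR=(0,-p)$ in a neighborhood. Hence $\cR(W_u)=3/2-o(1)$.

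(b) Let $S_i$ be $\eta$ times the difference between the counts of the first two examples after $i$ steps. With probability $1-o(1)$, $\max_{i\le2s/\eta}|S_i|=o(1)$. On this event $a_i=S_i$ and $w_i^{(1)}=o(1)$ throughout. Also, $b_i$ is nondecreasing.

Let $t_1:=\lfloor48T/\eta\rfloor$, and call $i<t_1$ \emph{negative} if $S_i\le-\eta$. By symmetry, the expected number of negative indices is at least $t_1/3$ for small $\eta$. With probability at least $1/5$, there are therefore at least $t_1/6$ of them. By Azuma's inequality, outside a further event of probability $o(1)$, at least $t_1/24$ of these are followed by the example $(e_2,0)$. At each such step, either $b_i>T$ already, or $w_i^{(2)}<0$ and $b$ increases by $\eta$. Since $\eta t_1/24=2T-o(1)$, it follows that $b_{t_1}>T$.

Between times $\eta t_1$ and $s$, the example $(e_2,1/p)$ occurs at least $3/(p\eta)$ times with probability $1-o(1)$. Each occurrence increases $b$ by $\eta$ unless $w^{(2)}\ge1/p$. In either case, $b\ge T+2/p-o(1)$ from time $s$ on. So with probability at least $1/5-o(1)$, $\cR(w_i)=1/2+o(1)$ whenever $s\le\eta i\le2s$.
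\end{proof}

\end{document}
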